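# Horizontal and vertical strips for constrained two-dimensional knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strips patterns for the two-dimensional knapsack problem with bounded variables, arbitrary profits and pieces of fixed orientation. We prove that any set of pieces whose total area does not exceed that of the plate can, after at most one piece is discarded, be divided into one pattern of horizontal strips and one pattern of vertical strips. Nothing need be discarded if the area is at most 3/4 of the plate. Both area bounds are sharp. It follows that the better of the two directions has an asymptotic ratio of exactly 1/2, the limit being taken as the profit of each piece becomes negligible. A fixed number of preliminary cuts does not improve this ratio, whereas a single direction gives exactly 1/2.691…. Without any assumption on the profits, we derive a polynomial algorithm with ratio 2/5 − ε.

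*Keywords:* Two-dimensional knapsack; Cutting stock problems; Two-stage patterns; Approximation algorithms

## 1. Introduction

A simple way to cut rectangles from a plate is to divide the plate into parallel strips, and then each strip into pieces. The Best Strips Cutting algorithm (BSC) of Fayard and Zissimopoulos [5] is built on such patterns. Its *0-cut phase* fills the plate once with horizontal strips and once with vertical strips, and keeps the better result. The complete algorithm also tries one preliminary guillotine cut. The ratio 4/9 is proved in [5] for unbounded variables and profits equal to areas. The authors note that the method extends to bounded variables and arbitrary profits, but give no bound for that version.

With bounded variables a good strip cannot simply be repeated, and repetition is the basis of their analysis. We therefore ask what the two directions can do *together*. Can the pieces of an optimal solution be shared between a horizontal strips pattern and a vertical strips pattern? How much is the second direction worth, and how much the preliminary cut?

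The closest earlier results are the following. Caprara and Monaci [3] showed that pieces whose total area is that of one plate fit into three plates, and obtained the ratio 1/3 − ε. For unrestricted packings, Jansen and Zhang [7] obtained 1/2 − ε and Gálvez et al. [6] obtained 9/17 − ε. For guillotine patterns, the best published polynomial-time ratio known to us is 1/3 − ε (see [7,8]). Khan, Maiti, Sharma and Wiese [8] reach 1 − ε in pseudo-polynomial time with a logarithmic number of cutting stages. They also show that no fixed number of stages can guarantee more than 1/2. Strips in both directions were used by Khan and Sharma [9] for bin packing with thin pieces.

We show that the third plate in the result of [3] is needed for one piece only. The other two plates can be cut into strips, one horizontally and one vertically. Consequently the limit 1/2 of [8] is reached asymptotically with only two stages. We also determine the asymptotic ratio of a single direction, and we obtain the absolute ratio 2/5 − ε in polynomial time. The exact *absolute* ratio of the better direction is not determined here: it lies between 2/5 and 1/2.

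Section 2 gives the definitions. Sections 3 and 4 describe the splitting algorithm and its complexity, and Section 5 derives two approximation algorithms. The performance bounds are proved in Section 6, and Section 7 presents the worst-case instances.

## 2. The Constrained Two-Dimensional Knapsack Problem

An instance consists of a plate $(L,H)$ and $n$ pieces $(l_i,h_i)$ of fixed orientation, with $0<l_i\le L$, $0<h_i\le H$ and profits $\pi_i>0$. Each piece may be cut at most once, and copies are listed separately. Unless stated otherwise, we scale the axes so that $L=H=1$. We write $A(R)$ for the total area of a set $R$ of pieces, and $\pi_{\max}$ for the largest profit.

Let $V^*$ be the largest profit of a non-overlapping axis-parallel placement in the plate. In the instances of Section 7 this value is attained by guillotine cuts. All our ratios therefore remain valid if $V^*$ is defined by guillotine patterns.

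A *horizontal strip* is a set of pieces of total length at most 1. Its height is that of its highest piece. A *horizontal strips pattern* consists of disjoint horizontal strips of total height at most 1. Vertical strips and patterns are defined symmetrically. These are the general strips of [5].

Let $V^{\rm hor}$ and $V^{\rm ver}$ be the best values of the two kinds of pattern. Let $V_t$ be the best value obtained by making at most $t$ guillotine cuts and filling each sub-plate with a strips pattern of either direction. Thus
$$V_0=\max\{V^{\rm hor},V^{\rm ver}\}$$
corresponds to the patterns of the 0-cut phase, and $V_1$ to those of BSC. The *asymptotic ratio* of such a value $V$ is
$$\lim_{\delta\to0}\ \inf\{V/V^*:\ \pi_{\max}\le\delta V^*\}.$$

A pair $(u,v)$ *accommodates* a set of pieces if the set can be divided into horizontal strips of total height at most $u$ and vertical strips of total length at most $v$. A set accommodated by $(1,1)$ is called *splittable*.

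## 3. The algorithm

The algorithm, called SPLIT, receives a set $R$ with $A(R)\le1$. It treats the longest pieces and the remaining pieces separately. Each group can trade height in the first plate against length in the second, and the algorithm looks for two compatible trades.

### 3.1. Strips generation

Let $G$ be a set of pieces of length at most $\tau<1$, and put $c=1-\tau$. Lay these pieces end to end on $[0,\infty)$ in order of non-increasing height, each on an interval closed on the left and open on the right. Let $\eta(x)$ be the height of the piece at $x$, with $\eta(x)=0$ beyond the last piece.

Given $r\in[0,c]$, we form the following strips.

a) Each piece whose right end is at most $r$ forms a vertical strip by itself.

b) For $j=0,1,\ldots$, the pieces whose right ends lie in $(r+jc,\ r+(j+1)c]$ form the $j$-th horizontal strip.

This is a variant of the next-fit decreasing height rule [4], with a movable origin. The total height of the horizontal strips will be bounded by the non-increasing function
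$$Q(r)=\sum_{j\ge0}\eta(r+jc).$$

### 3.2. Dealing with the longest pieces

Number the pieces of $R$ by non-increasing length and put $y_i=h_1+\cdots+h_{i-1}$. If the total height is at most 1, then $R$ is a single vertical strip. Otherwise let $s$ be the first index with $y_{s+1}>1$, and set
$$F=\{1,\ldots,s\},\qquad G=R\setminus F,\qquad \tau=l_s,\qquad \alpha=y_{s+1}-1 .$$
We have $\tau<\tau y_{s+1}\le A(F)\le1$, so Section 3.1 applies to $G$. Since $h_s\le1$, we also have $0<\alpha\le y_s$. Hence there is an index $k<s$ with
$$y_k<\alpha\le y_{k+1}.$$

We construct two lists of pairs.

*List I* consists of $(y_i,l_i)$ for $i=1,\ldots,s$. Each of these pairs accommodates $F\setminus\{s\}$. Indeed, pieces $1,\ldots,i-1$ can take one horizontal strip each, while pieces $i,\ldots,s-1$ form one vertical strip.

*List II* consists of the following pairs, in this order. Each accommodates $F\setminus\{k\}$.

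- $(y_i,\ l_i+\tau)$ for $i=1,\ldots,k$. Use the arrangement of List I and give piece $s$ its own vertical strip.
- $(\alpha,\ l_k)$. Pieces $1,\ldots,k-1$ take one horizontal strip each. Pieces $k+1,\ldots,s$ have total height $1+\alpha-y_{k+1}\le1$ and form one vertical strip.
- $(y_i,\ l_i)$ for $i=k+1,\ldots,s$. Pieces $1,\ldots,i-1$ take one horizontal strip each. Pieces $i,\ldots,s$ have total height $1+\alpha-y_i\le1$ and form one vertical strip.

Both lists have the form $(u_1,v_1),\ldots,(u_p,v_p)$ with
$$0=u_1\le\cdots\le u_p\le 1,\qquad v_1\ge\cdots\ge v_p=\tau. \tag{1}$$
Put $u_{p+1}=1$. The *weight* of such a list is the area under its staircase,
$$W=\sum_{i=1}^p(u_{i+1}-u_i)\,v_i .$$
The staircase of List II is that of List I raised by $\tau$ on $[0,\alpha)$. Therefore
$$W_{\rm I}=\sum_{i<s}l_ih_i+\tau(1-y_s)=A(F)-\tau\alpha,\qquad W_{\rm II}=A(F). \tag{2}$$

### 3.3. Filling the two plates

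The steps of SPLIT are as follows.

*Step 1.* If $R$ forms one vertical strip, return it. Otherwise compute $s$, $k$ and $G$.

*Step 2.* If $\pi_s\le\pi_k$, discard piece $s$ and take List I. Otherwise discard piece $k$ and take List II.

*Step 3.* Find a pair $(u,v)$ in the list with $v\le1$ and $u+Q(1-v)\le1$.

*Step 4.* Take the strips belonging to this pair, together with the strips generated for $G$ with $r=1-v$. Put the horizontal strips in one plate and the vertical strips in the other.

We show in Section 6 that Step 3 always succeeds.

## 4. On the complexity of algorithm SPLIT

Let $h'_1\ge\cdots\ge h'_m$ be the heights in $G$, let $h'_{m+1}=0$, and let $x_i$ be the right end of the $i$-th piece. For $0\le r\le c$,
$$Q(r)=\sum_{i=1}^m(h'_i-h'_{i+1})\left\lceil\frac{x_i-r}{c}\right\rceil .$$
Each term changes at most once on this interval. After sorting these changes, one sweep evaluates $Q$ at the $O(n)$ points of Step 3. Hence SPLIT needs $O(n\log n)$ arithmetic operations, whatever the size of the plate.

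## 5. The derived approximation algorithms

Both algorithms select pieces through the *area knapsack*, the one-dimensional knapsack with weights $l_ih_i$, profits $\pi_i$ and capacity 1. The pieces of any placement form a feasible solution of this knapsack.

*Algorithm A.* Sort the pieces by non-increasing profit per unit area and take the longest initial segment of area at most 1. Apply SPLIT and return the better of the two patterns. This takes $O(n\log n)$ operations.

*Algorithm B.* Record the most profitable single piece. Then, for each ordered pair of distinct pieces $(a,b)$ that fit together in one strip and satisfy $\pi_a\ge\pi_b$, do the following.

1. Record the pattern $\{a,b\}$.
2. Solve, within a factor $1-\varepsilon$, the area knapsack restricted to $a$ and the pieces of profit at most $\pi_b$.
3. Apply SPLIT to the solution and record both patterns.

Return the best recorded pattern. With a fully polynomial approximation scheme for the knapsack problem [10], the running time is polynomial in the input size and $1/\varepsilon$.

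## 6. Performance bounds

**Lemma 1.** *In the construction of Section 3.1, the $j$-th horizontal strip has total length at most 1 and height at most $\eta(r+jc)$. Hence $(Q(r),r)$ accommodates $G$. Moreover,*
$$\int_0^cQ(r)\,dr=A(G),\qquad Q(c)\le A(G)/c .$$

**Proof.** The first piece of a non-empty $j$-th strip contains the point $r+jc$. It has height $\eta(r+jc)$ and is the highest piece of the strip. It begins after $r+jc-\tau$, while the last piece ends no later than $r+(j+1)c$. The total length is thus at most $c+\tau=1$. The vertical strips have total length at most $r$.

Finally, $\int_0^cQ=\int_0^\infty\eta=A(G)$, and $Q$ is non-increasing. □

**Lemma 2.** *Let $G$ be a set of pieces of length at most $\tau<1$. If a list satisfying (1) has weight $W\le1-A(G)$, then it contains a pair $(u,v)$ with $v\le1$ and $u+Q(1-v)\le1$.*

**Proof.** Let $e$ be the first index with $v_e\le1$. Put $r_{e-1}=0$ and $r_i=1-v_i$ for $i\ge e$, so that
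$$0=r_{e-1}\le r_e\le\cdots\le r_p=c .$$
Suppose that $Q(r_i)>1-u_i$ for all $i\ge e$. Since $Q$ is non-increasing and $c>0$, Lemma 1 gives
$$A(G)\ \ge\ \sum_{i=e}^p(r_i-r_{i-1})\,Q(r_i)\ >\ \sum_{i=e}^p(r_i-r_{i-1})(1-u_i).$$
Summing by parts, and then adding the non-positive terms with $i<e$, we see that the last sum is
$$\sum_{i=e}^p(u_{i+1}-u_i)(1-v_i)\ \ge\ \sum_{i=1}^p(u_{i+1}-u_i)(1-v_i)=1-W .$$
This contradicts the hypothesis. □

**Theorem 1.** *Let $R$ be a set of at least two pieces, each of which fits in the plate.*

(i) *If $A(R)\le1$, there are two distinct pieces such that removing either one of them leaves a splittable set. SPLIT produces such a splitting, or a splitting of all of $R$.*

(ii) *If $A(R)\le\frac34$, then $R$ is splittable.*

**Proof.** Both statements are clear if $R$ is one vertical strip. Otherwise we use the notation of Section 3.2.

(i): By (2), both lists have weight at most $A(F)\le1-A(G)$. By Lemmas 1 and 2, each list contains a pair $(u,v)$ such that $(1-u,1-v)$ accommodates $G$. Hence both $R\setminus\{s\}$ and $R\setminus\{k\}$ are splittable.

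(ii): Put $g=1-y_s=h_s-\alpha$. Suppose first that $\tau g\le\frac14$. Then
$$W_{\rm I}+A(G\cup\{s\})=A(R)+\tau g\le1 .$$
Lemmas 1 and 2, applied to List I and the set $G\cup\{s\}$, show that $R$ is splittable.

Now suppose that $\tau g>\frac14$. Since $\tau(1-\tau)\,g(1-g)\le\frac1{16}$, we have $c(1-g)<\frac14$. Using $A(F)>\tau$, we obtain
$$A(G)<\tfrac34-\tau=c-\tfrac14<cg .$$
By Lemma 1, $Q(c)<g$, so $(g,c)$ accommodates $G$. The pair $(1-g,\tau)$ accommodates $F$, with piece $s$ in a vertical strip and every other piece in its own horizontal strip. The two pairs add up to $(1,1)$. □

**Remark.** Both area bounds are sharp, even if the two plates may be filled in any way. Three squares of side slightly above $\frac12$ need three plates. For (i), take $2N+q$ pieces $(\frac12+\frac1N,\frac1N)$. Their area tends to 1 as $N$ grows. A plate holds only $N$ of them, so $q$ pieces must be discarded, and $q$ is arbitrary.

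For the cutting stock problem, Martello and Vigo [12] showed that the area lower bound has worst-case ratio $\frac14$. Theorem 1 gives an exact form of this result.

**Corollary 1.** *Pieces of total area $A>0$, each of which fits in the plate, can be cut from $\max\{2,\lceil4A\rceil-1\}$ plates using strips patterns. For every $A>0$, some set of area $A$ needs this many plates even with arbitrary placements.*

**Proof.** We show by induction on $m\ge2$ that $m$ plates suffice when $A\le(m+1)/4$. If $A\le\frac34$, and in particular if $m=2$, apply Theorem 1(ii).

Otherwise it is enough to remove one strips pattern of area at least $\frac14$. If no single piece is that large, there is a subset with area in $(\frac12,\frac34]$. This subset is splittable, and one of its two patterns will do.

For sharpness, if $A\le\frac34$ take the pieces $(1,A/2)$ and $(A/2,1)$. Otherwise take $\lceil4A\rceil-1$ equal squares of total area $A$. Their side lies in $(\frac12,1]$. □

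**Theorem 2.** *Let $\pi'$ be the second largest profit in an optimal placement, with $\pi'=0$ if the placement has one piece. Then*
$$V^{\rm hor}+V^{\rm ver}\ \ge\ V^*-\pi',\qquad V_0\ \ge\ \tfrac25V^* .$$
*Algorithm A returns a value of at least $\frac12V^*-\pi_{\max}$, and Algorithm B returns a value of at least $\frac25(1-\varepsilon)V^*$.*

**Proof.** The segment chosen by Algorithm A has profit at least $V^*-\pi_{\max}$, by the linear relaxation of the area knapsack. SPLIT loses at most another $\pi_{\max}$, and the better pattern keeps at least half of the rest.

The other statements are clear if the optimal placement has one piece. Otherwise apply Theorem 1(i) to its pieces. One of the two removable pieces has profit at most $\pi'$, which proves the first inequality.

Let $a$ and $b$ be the two most profitable pieces of this placement, with $\pi_b=\pi'$. A horizontal or a vertical line separates them, so they fit together in one strip. Algorithm B therefore examines this pair, and its value $V$ satisfies $V\ge2\pi'$.

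The optimal set is feasible for the knapsack associated with this pair. The computed solution thus has profit $P\ge(1-\varepsilon)V^*$. At most one of its pieces has profit above $\pi'$, so Step 2 of SPLIT loses at most $\pi'$. Hence $2V\ge P-\pi'$, and
$$5V\ \ge\ 2\pi'+2(P-\pi')\ \ge\ 2(1-\varepsilon)V^* .$$
Letting $\varepsilon\to0$ gives $V_0\ge\frac25V^*$. □

We now consider a single direction. Let $d_1=2$, $d_{i+1}=d_i(d_i-1)+1$, and
$$T=\sum_{i\ge1}\frac1{d_i-1}=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$$
Put $w(l)=1/\lfloor1/l\rfloor$, so that $l\le w(l)\le2l$ on $(0,1]$. We use the classical harmonic bound [1,11]: *if finitely many positive numbers $l_i$ have sum at most 1, then $\sum w(l_i)\le T$.* Its use for two-dimensional strips follows Caprara [2].

**Lemma 3.** *For every integer $K\ge2$,*
$$(1+T)\,V^{\rm hor}\ \ge\ (1-1/K)\,V^*-2K^2\pi_{\max}.$$

**Proof.** We use the following property of greedy selection by profit per unit size. From objects of total size $S$ and total profit $P$, and for any $\theta\in[0,1]$, one can select objects of total size at most $\theta S$ whose profit is at least $\theta P$ minus the largest profit of an object.

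Consider only the pieces of an optimal placement. Applying the harmonic bound on each horizontal line and integrating, we get
$$\sum w(l_i)h_i\le T. \tag{3}$$
Call a piece *narrow* if its length is at most $1/K$, and *broad* otherwise. Let $\beta$ be the area of the narrow pieces, and put $c=1-1/K$.

Select greedily narrow pieces of area at most $c\beta$, and apply Lemma 1 to them with $\tau=1/K$ and $r=0$. Let $P_0$ be the profit of strip 0, and $P_1$ that of the other strips. These other strips have total height at most $Q(c)\le\beta$.

Divide the broad pieces into classes according to $j=\lfloor1/l\rfloor\in\{1,\ldots,K-1\}$. Sort class $j$ by non-increasing height, form strips of $j$ consecutive pieces (the last may have fewer), and discard the first strip. Let $D$ be the total height and $P_2$ the total profit of the broad strips that remain. Each of them is no higher than the average piece of the preceding strip in its class. Hence $D$ is at most the contribution of the broad pieces to (3), and
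$$D\le2(1-\beta),\qquad D+\beta\le T. \tag{4}$$
At most $K(K-1)/2$ broad pieces were discarded, so
$$P_0+P_1+P_2\ \ge\ cV^*-\tfrac12K^2\pi_{\max}. \tag{5}$$

Clearly $P_0\le V^{\rm hor}$. Put $U=V^{\rm hor}+K\pi_{\max}$. We claim that $P_1+P_2\le TU$.

If $D\le1-\beta$, all the strips counted in $P_1+P_2$ fit in one plate and the claim holds. Otherwise put $\lambda=(1-\beta)/D$ and $\mu=\min\{1,1/D\}$. A broad strip has profit at most $K\pi_{\max}$. We select broad strips greedily, first for the height $1-\beta$ left by the strips counted in $P_1$, and then for an empty plate. This gives
$$P_1+\lambda P_2\le U,\qquad \mu P_2\le U .$$
By (4), we have $1-\lambda\le\frac12\le T-1$ when $D\le1$, and $1-\lambda\le(T-1)/D$ when $D>1$. In both cases $1-\lambda\le(T-1)\mu$. Therefore
$$P_1+P_2\ \le\ (P_1+\lambda P_2)+(T-1)\mu P_2\ \le\ TU,$$
as claimed. The lemma follows from (5), since $TK\le K^2$. □

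## 7. Worst-case instances

The first family below is the staircase of geometrically growing pieces used in [6,8]. We include the short argument needed for our patterns.

**Theorem 3.** *For bounded variables and arbitrary profits, the asymptotic ratio of $V_t$ is exactly $\frac12$ for every fixed $t\ge0$. For $t=0$ it is also exactly $\frac12$ when profits equal areas.*

**Proof.** The lower bounds follow from Theorem 2, since $V_t\ge V_0$.

For the upper bound, take a square plate of side $N=2^{q+2}$ and the following pieces of unit profit:
$$a_i=(N-2^{i-1}+1,\ 2^{i-1}),\qquad b_i=(2^{i-1},\ N-2^i+1),\qquad i=1,\ldots,q .$$
Guillotine cuts remove them one at a time in the order $a_1,b_1,a_2,b_2,\ldots$, so $V^*=2q$.

No vertical line can separate two $a$-pieces, and no horizontal line can separate two $b$-pieces. Adding heights shows that if a horizontal line separates $a_i$ from $b_j$, then $i\le j$, that is, $a_i$ precedes $b_j$ in the above order. Adding lengths shows that if a vertical line separates them, then $b_j$ precedes $a_i$.

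List the pieces of a pattern in this order, and count the maximal runs of pieces with the same letter. In a horizontal strips pattern, all the $b$-pieces lie in one strip. An $a$-piece in that strip follows all of them, and every other $a$-piece precedes all of them. There are thus at most three runs. The same holds for vertical strips.

A horizontal cut leaves all the $b$-pieces on one side, and the $a$-pieces on the other side precede all of them. These $a$-pieces therefore add at most one run. Vertical cuts are symmetric. By induction, a pattern counted in $V_t$ has at most $t+3$ runs.

An unused piece lies between any two consecutive pieces of a run. A pattern with $m$ pieces therefore satisfies $m-(t+3)\le2q-m$. Hence $V_t\le q+(t+3)/2$, and we let $q\to\infty$.

For profits equal to areas, take $N=q^2$ with $q\ge3$, and
$$a_i=(N-i+1,\ 1),\qquad b_i=(1,\ N-i),\qquad i=1,\ldots,q.$$
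Again all pieces can be cut in order, so $V^*\ge2q(N-q)$.

A pattern using only one letter has at most $q$ pieces. Consider a horizontal strips pattern whose highest piece is $b_j$. It has at most $q-j+1$ of the $b$-pieces. It has at most $j+1$ strips, each containing at most one $a$-piece. It therefore has at most $q+2$ pieces. Likewise, a vertical strips pattern whose longest piece is $a_i$ has at most $(q-i+1)+i$ pieces. Thus $V_0\le(q+2)N$, and we again let $q\to\infty$. □

**Theorem 4.** *For bounded variables and arbitrary profits, the asymptotic ratio of $V^{\rm hor}$ is exactly $1/(1+T)=0.3716\ldots$*

**Proof.** For the lower bound, use Lemma 3, letting first $\pi_{\max}/V^*\to0$ and then $K\to\infty$.

For the upper bound, fix $q$. Since $\sum_{i\le q}1/d_i=1-1/(d_{q+1}-1)$, there is an $\varepsilon>0$ with
$$\sum_{i\le q}1/d_i+(q+1)\varepsilon\le1.$$
For an integer $M\ge2$, put $\delta_i=M^{\,i-q-1}$ for $i=1,\ldots,q+1$. The instance has the following classes of pieces.

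- Class $i\le q$ has $1/\delta_i$ pieces $(1/d_i+\varepsilon,\ \delta_i)$, each of profit $\delta_i/(d_i-1)$.
- Class $q+1$ has $M$ pieces $(\varepsilon/M,\ 1)$, each of profit $1/M$.

Each of the first $q$ classes forms one vertical strip, and the pieces of the last class fit beside these strips. Thus
$$V^*=V^{\rm ver}=1+\sum_{i\le q}\frac1{d_i-1},\qquad \pi_{\max}=\frac1M .$$

Consider a horizontal strip whose highest piece belongs to class $i$, so that its height is $\delta_i$. Its pieces of class $i$ have total profit at most $\delta_i$. It contains fewer than $d_q$ pieces of earlier classes, each of profit at most $\delta_i/M$. Its profit is therefore at most $1+d_q/M$ times its height, and so $V^{\rm hor}\le1+d_q/M$. We let $M\to\infty$ and then $q\to\infty$. □

## 8. Conclusions

Pieces whose total area is at most that of one plate can be cut, with at most one exception, from one plate of horizontal strips and one plate of vertical strips. For bounded variables and arbitrary profits, this settles the asymptotic value of the two ingredients of BSC patterns. Trying the second direction raises the ratio from 0.3716… to 1/2, and an $O(n\log n)$ algorithm attains it. The preliminary cut, or any fixed number of cuts, adds nothing in the worst case.

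The discarded piece is unavoidable if only the total area is known. We do not know whether it is ever needed for pieces that actually fit together in one plate. If it is not, the absolute ratio of $V_0$ is also exactly 1/2.

## References

[1] Baker, B.S., and Coffman, E.G., "A tight asymptotic bound for next-fit-decreasing bin-packing", *SIAM Journal on Algebraic and Discrete Methods* 2 (1981) 147–152.

[2] Caprara, A., "Packing d-dimensional bins in d stages", *Mathematics of Operations Research* 33 (2008) 203–215.

[3] Caprara, A., and Monaci, M., "On the two-dimensional Knapsack Problem", *Operations Research Letters* 32 (2004) 5–14.

[4] Coffman, E.G., Garey, M.R., Johnson, D.S., and Tarjan, R.E., "Performance bounds for level-oriented two-dimensional packing algorithms", *SIAM Journal on Computing* 9 (1980) 808–826.

[5] Fayard, D., and Zissimopoulos, V., "An approximation algorithm for solving unconstrained two-dimensional knapsack problems", *European Journal of Operational Research* 84 (1995) 618–632.

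[6] Gálvez, W., Grandoni, F., Ingala, S., Heydrich, S., Khan, A., and Wiese, A., "Approximating geometric knapsack via L-packings", *ACM Transactions on Algorithms* 17/4 (2021).

[7] Jansen, K., and Zhang, G., "On rectangle packing: Maximizing benefits", in: *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[8] Khan, A., Maiti, A., Sharma, A., and Wiese, A., "On guillotine separable packings for the two-dimensional geometric knapsack problem", arXiv:2103.09735, 2021.

[9] Khan, A., and Sharma, E., "Tight approximation algorithms for geometric bin packing with skewed items", arXiv:2105.02827, 2021.

[10] Lawler, E.L., "Fast approximation algorithms for knapsack problems", *Mathematics of Operations Research* 4 (1979) 339–356.

[11] Lee, C.C., and Lee, D.T., "A simple on-line bin-packing algorithm", *Journal of the ACM* 32 (1985) 562–572.

[12] Martello, S., and Vigo, D., "Exact solution of the two-dimensional finite bin packing problem", *Management Science* 44 (1998) 388–399.
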